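# Vulnerability of quantum classification to efficient adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wittek showed that every imperfect classifier of Haar-random quantum data is fooled by a perturbation that shrinks with the Hilbert space dimension $d=2^n$. Their theorem does not limit the circuit applying the perturbation, and we show that it can require exponentially many gates. We strengthen the theorem so that it bounds the size and the cost of the perturbation together. An adversary with $m$ two-qubit gates needs squared Hilbert–Schmidt distance only $O(dL/\min\{m,d^2\})$, where $L$ is the logarithmic factor of the original bound and $m\gtrsim L(n+L)$. At $m$ of order $d^2$ this recovers their bound, up to the constant. The trade-off is optimal up to a factor $\ln m$. In particular, polynomial-size circuits cause misclassification at any prescribed inverse-polynomial infidelity. Such circuits can also be found in polynomial time from black-box queries.

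---

A classifier of quantum states or processes often receives its input from another party, who may alter it slightly to change the outcome. Liu and Wittek [1] showed that high dimension alone makes this possible. They combined an argument from classical learning theory [2] with concentration of measure on $SU(d)$ [3]. Suppose a classifier errs on a set $\mathcal M$ of Haar measure $\mu(\mathcal M)>0$, and its adversarial risk at Hilbert–Schmidt distance $\epsilon$ is at most $R<1$. Their main theorem states that

$$
\epsilon^2<\frac{4L}{d},\qquad L=\ln\frac{2}{\mu(\mathcal M)(1-R)}. \tag{1}
$$

This bound has been extended to changes of prediction [4] and to attacks on several classifiers at once [5]. Its order cannot be improved: the rescaled groups $\sqrt d\,SU(d)$ converge to Gaussian space [6].

These results allow the adversary any nearby unitary, however hard it is to implement. They leave open whether a classifier can be robust against every adversary with a realistic circuit. Restricted attacks have been studied under assumptions on the classifier [7]. For arbitrary classifiers, the closest result we know is the constant spectral gap of random Pauli rotations, due to Baer and Haah [8]. It implies that $O(L)$ rotations suffice to reach $\mathcal M$, but their angles are of order one, so the perturbation need not be small.

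Here we prove that the perturbation can be small and cheap at once, and we determine the trade-off up to one logarithm. Let Alice hold the classifier and let Bob supply its input. There are $n\ge2$ qubits and $d=2^n$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert–Schmidt and operator norms. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Definition 1.** For a hypothesis $h$ on $SU(d)$, the *misclassified set* $\mathcal M$ consists of the inputs on which $h$ differs from the ground truth. We assume only that it is Borel and that the *risk* $\mu(\mathcal M)$ is positive. Given $0\le R<1$, we define $L$ by Eq. (1).

**Definition 2.** Let $\mathcal C_m$ be the set of $V\in SU(d)$ that are products of at most $m$ two-qubit unitaries, acting on arbitrary pairs of qubits. The *$m$-gate adversarial risk* is

$$
R_m(\epsilon)=\mu\{U:\ VU\in\mathcal M\text{ and }\|VU-U\|_2\le\epsilon\text{ for some }V\in\mathcal C_m\}.
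$$

Every unitary is a product of $O(d^2)$ gates [9]. So for $m\ge Cd^2$, this is the adversarial risk of Ref. [1].

**Theorem 1.** Let $m\ge C\min\{L(n+L),\,d^2\}$. If $R_m(\epsilon)\le R$, then

$$
\epsilon^2\le\frac{C\,d}{\min\{m,d^2\}}\,\ln\frac{2}{\mu(\mathcal M)(1-R)}. \tag{2}
$$

*Proof.* We outline the argument, which is given in full in Appendices A–C. Bob acts on $q$-dimensional subsystems selected by Clifford circuits, at a cost of $O(n+q^2)$ gates per step. The key estimate shows that, for $\ell\le q^2$, a set of measure $2^{-\ell}$ grows by a constant factor under a step of squared length $O(d/(\ell q^2))$. Successive steps can be made nearly orthogonal, so essentially their squared lengths add. We take $q^2\approx m/\sqrt{\ell L}$ and sum over $\ell\lesssim L$. $\square$

For $m\ge Cd^2$, Theorem 1 is Eq. (1) with a larger constant, for every $L$. For smaller $m$, the normalised squared distance $\epsilon^2/d$ is $O(L/m)$, whatever the dimension. We now apply this to state and device preparation.

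*Untrusted state preparation—* Alice asks Bob for copies of a Haar-random pure state $\psi$. Now $\mathcal M$ is a set of pure states, and closeness is measured by the fidelity $F(\psi,\phi)=|\langle\psi|\phi\rangle|$.

**Theorem 2a.** Let $CL(n+L)\le m\le d$. With probability greater than $R$ over $\psi$, there is $V\in\mathcal C_m$ such that $V\psi\in\mathcal M$ and

$$1-F(\psi,V\psi)\le CL/m .$$

Any test that distinguishes $\psi$ from $V\psi$ with error at most $1/3$ needs at least $cm/L$ copies.

*Proof.* The first claim is proved in Appendix C. With $\mathcal N$ copies, the trace distance is $\sqrt{1-F^{2\mathcal N}}\le\sqrt{2\mathcal N(1-F)}$, and it must be at least $1/3$. $\square$

For fixed $L$, Alice must therefore spend as many copies as Bob spends gates, up to a constant.

Ref. [1] states a smaller infidelity, of order $d^{-2}$, for unrestricted Bob. That derivation uses $\|u_1-u_2\|_2^2\ge2d(1-F)$. This inequality fails for a rotation in a plane containing the state, where the left side is $4(1-F)$. The order $1/d$ obtained here at $m=d$ is the correct one. Indeed, infidelity $\chi$ changes $\sqrt d\,|\langle0|\psi\rangle|$ by at most $\sqrt{2d\chi}$, and this quantity has fluctuations of order one.

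*Untrusted device preparation—* Now the object to be classified is a Haar-random process $U$, and Bob delivers a device implementing $VU$.

**Theorem 2b.** Let $CL(n+L)\le m\le d^2$. With probability greater than $R$ over $U$, there is $V\in\mathcal C_m$ such that $VU\in\mathcal M$,

$$\|V-I\|_2^2\le CdL/m\quad\text{and}\quad\|V-I\|_\infty\le C(L^3/m)^{1/4}.$$

Distinguishing $U$ from $VU$ with error at most $1/3$ needs at least $cm/L$ copies of the Choi state. Any adaptive protocol needs at least $c(m/L^3)^{1/4}$ calls.

*Proof.* See Appendix C for the norm bounds. The Choi vectors are at distance $\|V-I\|_2/\sqrt d$, so the preceding argument applies to them. Replacing one call to $U$ by $VU$ moves the final state of a purified protocol by at most $\|V-I\|_\infty$. $\square$

*Optimality—* The dependence on $d$, $m$ and $L$ is sharp up to a factor $\ln m$.

**Theorem 3.** Let $0<v\le\frac12\le R<1$ and $L=\ln\frac{2}{v(1-R)}$. Suppose $C\le L\le d$ and $m\ge n+L$. There is a set $\mathcal M$ with $\mu(\mathcal M)=v$ such that

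$$R_m(\epsilon)\le R\quad\text{for}\quad\epsilon^2=\frac{c\,dL}{m\ln m}.$$

The same holds for pure states at infidelity $cL/(m\ln m)$.

*Proof.* We classify by the overlap with a random reference, which small circuits are too few to change appreciably. See Appendix D. $\square$

In this range of $L$, an attack at the distance given by Eq. (1) can therefore require $\Omega(d^2/n)$ gates.

*Finding the attack—* Suppose Bob has no description of $U$ or $\mathcal M$. He may only choose a circuit $V$ and ask whether $VU\in\mathcal M$. If $\mathcal M$ is instead taken to be the set of inputs given a target label, these are queries to the classifier itself. We count queries and real arithmetic at unit cost.

**Theorem 4.** Suppose Bob knows a number $0<v\le\mu(\mathcal M)$, and put $L=\ln\frac{2}{v(1-R)}$. Let $q$ be a power of two with $CL\le q\le\sqrt d$. There is a randomised classical algorithm that makes

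$$Q=O\!\left(\frac{L^2q^2}{v(1-R)}\right)$$

queries, each with $O(L(n+q))$ gates, and runs in time $\mathrm{poly}(n,Q)$. With probability at least $R$ over $U$ and its own randomness, it outputs a circuit $V$ of that size such that $VU\in\mathcal M$ and

$$\frac{\|VU-U\|_2^2}{d}\le\frac{CL^2}{(1-R)\,q}.$$

For pure states, the same bound holds for the infidelity.

*Proof.* Bob runs a random circuit backwards, then forwards with slightly different angles. He chooses the new angles by the transport algorithm of Beigi, Etesami, Mahmoody and Najafi [10]. See Appendix E. $\square$

For fixed $v$ and $R$, and $n\lesssim m\le\sqrt d$, this attains the trade-off of Theorem 1.

*Discussion—* For Haar-random data, restricting Bob to polynomial-size circuits does not restore robustness at any inverse-polynomial precision. The trade-off between vulnerability and certification cost found in Ref. [1] persists, with Bob's gate count taking the role of the dimension.

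We have not optimised the constants, which are large. The factor $\ln m$ between Theorems 1 and 3 remains open, as does the exact threshold on $m$. Some dependence of the threshold on $n$ is necessary. The signs of $\langle\psi|Z_i|\psi\rangle$ are independent and fair, because $X_i$ flips only the $i$th. Since $m$ gates alter at most $2m$ signs, the set where most signs are positive has $m$-gate risk at most $\frac12+O(m/\sqrt n)$ at every distance.

## Appendix A: Random subsystems

Let $\mathcal P$ be the set of $p=d^2-1$ non-identity Pauli strings, with signs ignored. For $q=2^k$ with $1\le k\le n$, a *random subsystem* is the group

$$K=\Gamma\,(SU(q)\otimes I)\,\Gamma^\dagger,$$

where $\Gamma$ is a uniformly random Clifford unitary. Let $\mathcal P_K\subseteq\mathcal P$ be the $q^2-1$ strings that generate $K$. The Clifford group is transitive on $\mathcal P$, on ordered pairs of distinct commuting strings, and on ordered anticommuting pairs.

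**Lemma 1.** For any $k$-qubit unitary $V_0$, the unitary $\Gamma(V_0\otimes I)\Gamma^\dagger$ needs $O(n+4^k)$ gates. If $V_0$ is diagonal, it needs $O(n+2^k)$.

*Proof.* We first show that any $j$ strings can be conjugated onto at most $2j$ qubits with $O(n+2^j)$ Clifford gates. Let $x_i,z_i\in\mathbb F_2^j$ record their $X$ and $Z$ parts on qubit $i$. A CNOT from $i$ to $i'$ adds $x_i$ to $x_{i'}$ and $z_{i'}$ to $z_i$.

Choose at most $j$ pivot qubits whose $x_i$ form a basis for the span of all the $x_i$. List the other qubits in Gray-code order of their coordinates in this basis. Working backwards through the list, add to each $x_i$ its predecessor. The coordinates now have total Hamming weight at most $2^j$, so that many CNOTs from the pivots clear them.

Apply Hadamards to the non-pivot qubits, so that they have $z_i=0$. Repeating the procedure among these qubits alone clears all but $j$ of them.

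Apply this to the $2k$ strings $\Gamma X_i\Gamma^\dagger,\Gamma Z_i\Gamma^\dagger$ with $i\le k$. In the diagonal case use only the $k$ strings $\Gamma Z_i\Gamma^\dagger$. A further $O(k^2)$ gates restore them to standard form [11]. Implement $V_0$ with $O(4^k)$ or $O(2^k)$ gates [9], and undo the Clifford circuit. $\square$

To treat processes and states together, put

$$
\hat U=U/\sqrt d,\ \ D=d^2\quad\text{(processes)};\qquad \hat U=U|0\rangle,\ \ D=d\quad\text{(states)}.
$$

In both cases $\|\hat U\|_2=1$ and $\|\hat U\|_\infty^2=d/D$. Let $\delta(U,U')=\|\hat U-\hat U'\|_2$. We identify a set of states with its preimage in $SU(d)$, and note that $1-F\le\delta^2/2$.

Call $y\in SU(d)$ *flat* for $K$ if the reduced state of $\hat y\hat y^\dagger$ on the subsystem is at most $(C_1/q)I$. For processes, every $y$ is flat once $C_1\ge1$. For states with $q^2\le d$, and any constant $\beta\ge1$, we can choose $C_1=C_1(\beta)$ so that

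$$
\mu\{y\text{ not flat for }K\}\le e^{-\beta d/q}. \tag{A1}
$$

Indeed, the reduced state has the law of $GG^\dagger/\|G\|_2^2$, where $G$ is a $q\times(d/q)$ complex Gaussian matrix. By standard Gaussian bounds [12], the events $\|G\|_\infty^2>C'd/q$ and $\|G\|_2^2<d/C'$ each have probability at most $\frac12e^{-\beta d/q}$ for large $C'=C'(\beta)$.

## Appendix B: Expansion along a random subsystem

In a unitary representation of $SU(d)$, let $e^{i\theta J_P}$ represent $e^{i\theta P}$. For $\ell\ge1$, define

$$
\Delta=\frac1p\sum_{P\in\mathcal P}J_P^2,\qquad
\Delta_K=\frac1{q^2-1}\sum_{P\in\mathcal P_K}J_P^2,\qquad
\Omega_K=\min\{\Delta_K/\ell,\,1\}.
$$

The first two are Casimir operators. Thus $\Delta$ is a scalar on each irreducible representation, and $\Delta_K$ commutes with $J_P$ for $P\in\mathcal P_K$.

The use of $\Delta$ for Pauli rotations comes from Ref. [13]. The decomposition into $\mathfrak{su}(2)$ triples below comes from Ref. [8], following Ref. [14]. Those arguments give spectral gaps. We need more: the generators must be large whenever $\Delta$ is large.

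**Lemma 2.** Consider the irreducible representation of $SU(2)$ in which $J_X,J_Y,J_Z$ have eigenvalues $-w,-w+2,\dots,w$. Let $\Pi_a=\mathbf 1(J_a^2\le\ell)$. If $w\ge512\ell$, then $\Pi_X+\Pi_Y+\Pi_Z\le\frac32$.

*Proof.* In the $J_Z$ basis, a real unit eigenvector $u$ of $J_X$ with eigenvalue $x$ satisfies

$$a_ju_{j+2}+a_{j-2}u_{j-2}=xu_j,\qquad a_j^2=\tfrac14\big(w(w+2)-j(j+2)\big).$$

We use a standard energy for three-term recurrences,

$$E_j=a_j^2(u_j^2+u_{j+2}^2)-xa_ju_ju_{j+2}.$$

The recurrence gives $E_j-E_{j-2}=(a_j^2-a_{j-2}^2)u_j^2=-ju_j^2$. Since $E_{-w-2}=0$, we have $E_j\le w$. Completing the square gives $E_j\ge(a_j^2-x^2/4)u_j^2$.

For $|j|,|x|\le\sqrt\ell\le w/2$, the last coefficient is at least $w^2/8$, so $u_j^2\le8/w$. There are at most $2\sqrt\ell$ such values of each of $j$ and $x$. Hence

$$\|\Pi_Z\Pi_X\|_\infty^2\le32\ell/w\le1/16.$$

By symmetry the same holds for the other pairs. The norm of $\sum_a\Pi_a$ equals that of the block matrix $(\Pi_a\Pi_b)_{a,b}$, which is at most $1+2\cdot\frac14$. $\square$

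**Lemma 3.** Let $1\le\ell\le q^2$. In an irreducible representation with $\Delta=\lambda\ge\ell/20$, we have $\mathbb E_K\Omega_K\ge2^{-34}$.

*Proof.* Put $h_P=\mathbf 1(J_P^2>\ell)$ and $Y_P=J_P^2\,\mathbf 1(|J_P|<512\ell)$.

*Step 1: the loss from truncation.* A *triple* $T$ consists of two anticommuting strings and their product. The $d^2/2$ strings anticommuting with $P$ pair up to form $d^2/4$ triples containing $P$. The operator $C_T=\sum_{Q\in T}J_Q^2$ commutes with $J_P$ for $P\in T$.

If $Q$ commutes with $P$, then $h_PJ_Q^2\ge0$. Dropping these terms from $h_P\sum_QJ_Q^2$ gives

$$
p\lambda\,h_P\ge\sum_{T\ni P}h_P\,(C_T-J_P^2). \tag{B1}
$$

For every triple,

$$
\sum_{P\in T}h_P(C_T-J_P^2)\ge\frac12\sum_{P\in T}(J_P^2-Y_P). \tag{B2}
$$

To see this, restrict to an irreducible component of highest weight $w$ for the $SU(2)$ generated by $T$. If $w<512\ell$, the right side vanishes and the left side is nonnegative. Otherwise, by Lemma 2, the left side is at least $2C_T-C_T\sum_{P\in T}(1-h_P)\ge C_T/2$.

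Summing (B1) over $P$ and applying (B2) gives $p^2\lambda\,\mathbb E_Ph_P\ge\frac18d^2p\,(\lambda-\mathbb E_PY_P)$. Therefore

$$
\mathbb E_PY_P\ge\lambda\,(1-8\,\mathbb E_Ph_P). \tag{B3}
$$

*Step 2: a second moment.* Let $Y_K$ be the average of $Y_P$ over $\mathcal P_K$. Let $S_c$ and $S_a$ be the sums of $Y_PY_Q$ over ordered distinct commuting pairs and ordered anticommuting pairs in $\mathcal P$.

The sum of $Y_Q$ over strings $Q$ commuting with $P$ is at most $p\lambda$, and it commutes with $Y_P$. Hence $0\le S_c\le p^2\lambda^2$. It follows that

$$S_a=\Big(\sum_PY_P\Big)^2-S_c-\sum_PY_P^2\le p^2\lambda^2 .$$

The two classes contain $p(d^2/2-2)$ and $pd^2/2$ pairs, each at least $p^2/3$.

Two independent uniform elements of $\mathcal P_K$ coincide with probability $1/(q^2-1)$. Otherwise, after averaging over $K$, they are uniform within one of the two classes. So

$$
\mathbb E_KY_K^2\le3\lambda^2+\frac{(512\ell)^2\lambda}{q^2-1}\le2^{23}\lambda^2, \tag{B4}
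$$

where we used $\ell\le\frac43(q^2-1)$ and $\ell\le20\lambda$.

*Step 3: two cases.* Fix a unit vector, and write $\langle\cdot\rangle$ for expectation in it. The average of $h_P$ over $\mathcal P_K$ commutes with $\Delta_K$ and is bounded by both $1$ and $\Delta_K/\ell$. It is therefore at most $\Omega_K$. If $\langle\mathbb E_Ph_P\rangle\ge1/16$, we are done.

Otherwise, draw $K$ and jointly measure the commuting observables $0\le Y_K\le\Delta_K$. By (B3) and (B4), the outcome of $Y_K$ has mean at least $\lambda/2$ and second moment at most $2^{23}\lambda^2$. By the Paley–Zygmund inequality, it is at least $\lambda/4$ with probability at least $2^{-27}$. On that event, the outcome of $\Omega_K$ is at least $1/80$. $\square$

Now set $\eta=2^{-41}$ and $s^2=1/(\ell(q^2-1))$. The allowed steps are

$$\mathcal V_K=\Big\{e^{iH}:\ H=\sum_{P\in\mathcal P_K}t_PP,\ \ t_P\in\mathbb R,\ \ \sum_Pt_P^2\le s^2\Big\}.$$

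**Lemma 4.** Let $1\le\ell\le q^2$, and let $A$ be compact with $\mu(A)\le2^{-\ell}$. Suppose compact sets $B_K\subseteq A$ satisfy $\mathbb E_K\,\mu(A\setminus B_K)\le\eta\mu(A)$. Then for some $K$,

$$\mu(A\cup\mathcal V_KB_K)\ge(1+\eta)\mu(A).$$

*Proof.* Let $SU(d)$ act on $L^2(\mu)$ by left translation. In the Hilbert–Schmidt metric, its Ricci curvature is $d/2$ and $\Delta=-(d/p)\nabla^2$.

The Bakry–Émery theorem [15] states that Ricci curvature at least $\rho$ implies $\|e^{t\nabla^2}f\|_{L^2}\le\|f\|_{L^{1+e^{-2\rho t}}}$. Thus $\|e^{-t\Delta}f\|_{L^2}\le\|f\|_{L^{1+e^{-t}}}$. Taking $t=1/(2\ell)$ gives

$$\langle1_A,e^{-\Delta/\ell}1_A\rangle\le\mu(A)^{1+\tanh(1/(4\ell))}\le0.85\,\mu(A).$$

Since $0.85\,e^{1/20}<0.9$, at least a tenth of $\|1_A\|_{L^2}^2$ lies on eigenvalues $\lambda\ge\ell/20$. The Peter–Weyl theorem and Lemma 3 now give

$$
\mathbb E_K\langle1_A,\Omega_K1_A\rangle\ge8\eta\,\mu(A). \tag{B5}
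$$

Give each coset $Ky$ the bi-invariant metric of $K$ in which the $iP$, $P\in\mathcal P_K$, are orthonormal. Within each coset, $N_K=\mathcal V_KB_K$ is the closed $s$-neighbourhood of $B_K$. Define

$$f_K(y)=\max\{0,\ 1-\mathrm{dist}(y,B_K\cap Ky)/s\},$$

with $f_K=0$ on cosets missing $B_K$. This function is upper semicontinuous, and $1/s$-Lipschitz on each coset. Its gradient along cosets vanishes almost everywhere outside $N_K\setminus B_K$. Hence

$$\langle f_K,\Omega_Kf_K\rangle\le\frac{1}{\ell(q^2-1)}\int\sum_{P\in\mathcal P_K}|J_Pf_K|^2\,d\mu\le\mu(N_K\setminus B_K).$$

Both this quantity and $\|f_K-1_A\|_{L^2}^2$ are at most $b_K=\mu(N_K\setminus A)+\mu(A\setminus B_K)$. As $0\le\Omega_K\le1$, we get $\langle1_A,\Omega_K1_A\rangle\le4b_K$. Comparison with (B5) yields $\mathbb E_K\,\mu(N_K\setminus A)\ge\eta\mu(A)$. $\square$

## Appendix C: Proof of Theorems 1, 2a and 2b

**Proposition.** Let $\Lambda\ge1$ be an integer, let $m_0\ge4\Lambda^2$, and suppose $D>4\Lambda$. For states, assume also that $m_0\le d$. Let $A_0$ be compact with $\mu(A_0)\ge2^{-\Lambda}$.

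Then there is a set of measure greater than $1/2$ all of whose points have the form $Vu$, where $u\in A_0$, the unitary $V\in SU(d)$ has $O(m_0+n\Lambda)$ gates, and

$$\delta(Vu,u)^2\le C\Lambda/\min\{m_0,D\}.$$

If $m_0\le D$, we may also require $\|V-I\|_\infty\le C(\Lambda^3/m_0)^{1/4}$.

*Proof.* We maintain a compact set $\mathcal W$ of circuits, a radius $r$, and the compact set

$$A=\{Vu:\ V\in\mathcal W,\ u\in A_0,\ \delta(Vu,u)\le r\}.$$

Initially $\mathcal W=\{I\}$ and $r=0$. While $\mu(A)\le1/2$, we perform the following round.

*Choice of scale.* Let $\ell\in\{1,\dots,\Lambda\}$ satisfy $2^{-\ell-1}<\mu(A)\le2^{-\ell}$. Let $q=q_\ell$ be the largest power of two with

$$q^2\le\min\{m_0/\sqrt{\ell\Lambda},\,D\}.$$

The right side is at least $4\Lambda$, so $q\ge2$ and $q^2\ge\ell$.

*Discarding bad points.* For a representation $y=Vu$ of a point of $A$, put $z=\hat y-\hat u$. Transitivity on $\mathcal P$ and Parseval's identity give

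$$\mathbb E_K\sum_{P\in\mathcal P_K}|\langle z,P\hat y\rangle|^2\le\frac{q^2}{d^2}\cdot d\,\|\hat yz^\dagger\|_2^2\le\frac{q^2r^2}{D}.$$

Let $B_K$ be the compact set of $y\in A$ that are flat for $K$ and have a representation with

$$
\sum_{P\in\mathcal P_K}|\langle z,P\hat y\rangle|^2\le\frac{2q^2r^2}{\eta D}. \tag{C1}
$$

For each $y$, Markov's inequality shows that (C1) fails with probability at most $\eta/2$ over $K$.

Flatness is automatic for processes. For states, $\ell\le\Lambda\le\sqrt d\le d/q$. So (A1), with a large universal $\beta$, bounds the measure of the non-flat points by $\eta2^{-\ell-2}\le\eta\mu(A)/2$. Lemma 4 therefore applies, and we fix the $K$ it provides.

*Updating the radius.* Let $y\in B_K$ and $V'=e^{iH}\in\mathcal V_K$. Write $V'-I=a_0I+\sum_{P\in\mathcal P_K}a_PP$. Since $H$ is traceless and $\mathrm{Tr}H^2/d\le s^2$,

$$|a_0|^2+\sum_P|a_P|^2\le s^2,\qquad |a_0|=\tfrac1d|\mathrm{Tr}(e^{iH}-I-iH)|\le s^2/2 .$$

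Flatness gives $\|(V'-I)\hat y\|_2^2\le C_1s^2$. Using $\|z\|_2\le2$, Cauchy–Schwarz and (C1), we obtain

$$
\begin{aligned}
\delta(V'y,u)^2&=\|z\|_2^2+\|(V'-I)\hat y\|_2^2+2\,\mathrm{Re}\langle z,(V'-I)\hat y\rangle\\
&\le r^2+(C_1+2)s^2+2sqr\sqrt{2/(\eta D)}\\
&\le r^2+\alpha_\ell+2\gamma_\ell r,
\end{aligned}
$$

where $\alpha_\ell=2(C_1+2)/(\ell q_\ell^2)$ and $\gamma_\ell=2/\sqrt{\eta\ell D}$.

Replace $\mathcal W$ by $\mathcal V_K\mathcal W$, and $r^2$ by $r^2+\alpha_\ell+2\gamma_\ell r$. The new set contains $A\cup\mathcal V_KB_K$, so its measure has grown by a factor at least $1+\eta$.

*Totals.* Each value of $\ell$ occurs in at most $1/\eta$ rounds. Induction on the rounds gives $r\le\sqrt{\sum\alpha}+\sum\gamma$, with sums over the rounds performed. By the choice of $q_\ell$,

$$\sum_{\ell\le\Lambda}\frac1{\ell q_\ell^2}\le\frac{8\Lambda}{m_0}+\frac{4\Lambda}{D},\qquad\sum_{\ell\le\Lambda}\frac1{\sqrt{\ell D}}\le2\sqrt{\frac\Lambda D}.$$

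This proves the distance bound. By Lemma 1, the number of gates is $O\big(\sum_\ell(n+q_\ell^2)\big)=O(n\Lambda+m_0)$.

Finally, each step has $\|H\|_\infty\le s\sqrt q\le\sqrt{2/(\ell q)}$. If $m_0\le D$, then $q^2\ge m_0/(4\Lambda)$, and summing over the rounds gives the operator norm bound. $\square$

To prove the theorems, take $\Lambda=\lceil L/\ln2\rceil\le3L$ and $m_0=m/C'$, where $C'$ is a large constant. Suppose first that $m\ge CL(n+L)$ with $C$ large compared with $C'$, and that $D>4\Lambda$. The latter is automatic in Theorems 2a and 2b.

Let $\mathcal G$ be the set of inputs that can be moved into $\mathcal M$ by some $V\in\mathcal C_m$ obeying the asserted norm bounds. It is analytic, hence measurable. Suppose that $\mu(\mathcal G)\le R$. Then $\mathcal M$ and the complement of $\mathcal G$ each contain a compact set of measure at least $2^{-\Lambda}$.

Apply the Proposition to both compact sets. The two resulting sets intersect, so $V_1u_1=V_2u_2$ for some $u_1\in\mathcal M$ and $u_2\notin\mathcal G$. The circuit $V=V_1^{-1}V_2$ maps $u_2$ into $\mathcal M$ and has at most $m$ gates. By the triangle inequality it obeys the norm bounds, so $u_2\in\mathcal G$. This contradiction shows that $\mu(\mathcal G)>R$.

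Two cases of Theorem 1 remain.

- If $m\ge Cd^2$, increasing $m$ changes neither $R_m$ nor Eq. (2). We may therefore assume $m\ge CL(n+L)$.
- If $m\ge CL(n+L)$ and $d^2\le4\Lambda$, then $\mathcal C_m=SU(d)$. The risk equals $1$ at $\epsilon^2=4d\le48L/d$, so Eq. (2) holds. $\square$

## Appendix D: Proof of Theorem 3

For $W\in SU(d)$, let $X(U)=\sqrt D\,|\langle\hat W,\hat U\rangle|$. Let $j\le d$. For processes, $\mathbb EX^{2j}=j!$ [17]. For states, $\mathbb EX^{2j}=j!\,d^j/(d(d+1)\cdots(d+j-1))$. Both lie in $[2^{-j}j!,\,j!]$.

For $2j\le d$, the Paley–Zygmund inequality applied to $X^{2j}$ therefore gives

$$\mu\{X^2\ge j/11\}\ge\frac{4^{-j}\,j!^2}{4\,(2j)!}\ge64^{-j}.$$

Let $v_0=\min\{v,1-R\}$, so that $L/3\le\ln(1/v_0)\le d$. Take $j=\lfloor\log_{64}(1/v_0)\rfloor$. Then $A=\{X\ge\sqrt{j/11}\}$ has measure at least $v_0$, and $j=\Omega(L)$.

Put $\delta_0^2=c_0L/(m\ln m)$, with $c_0$ small. Let $T_U$ be the set of vectors $(V-I)\hat U$ of norm at most $\delta_0$, where $V$ is any product of $m$ two-qubit unitaries. We allow any determinant, so global phases are included. Define

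$$Z(W,U)=\sup_{a\in T_U}\sqrt D\,|\langle\hat W,a\rangle|.$$

Discretising each gate and listing the gate positions shows that $T_U$ has a $t$-net of size at most $(Cm/t)^{34m}$ for $t\le1$.

As a function of Haar-random $W$, the variable $\sqrt D\langle\hat W,a\rangle$ has mean zero and Lipschitz constant at most $\sqrt d\,\|a\|_2$. A real $1$-Lipschitz function on $SU(d)$ deviates from its mean by $t$ with probability at most $2e^{-cdt^2}$ [16]. The process indexed by $a$ thus has subgaussian increments in $\|\cdot\|_2$, with a universal constant. Dudley's entropy bound [12] gives

$$\mathbb E_WZ\le C\int_0^{\delta_0}\sqrt{m\ln(Cm/t)}\,dt\le\xi:=C\sqrt{c_0\ln(1/c_0)\,L}.$$

By Fubini's theorem and Markov's inequality, we can fix $W$ with $\mu\{Z>4\xi\}\le1/4$. Also $\mu\{X>2\}\le1/4$. Hence $B=\{X\le2,\ Z\le4\xi\}$ has measure at least $1/2$.

For small $c_0$ and large $L$, we have $2+4\xi<\sqrt{j/11}$. Then no $m$-gate perturbation with $\delta\le\delta_0$ leads from $B$ to $A$. By inverting circuits, none leads from $A$ to $B$.

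If $v_0=v$, choose $\mathcal M\subseteq A$ of measure $v$. Its $m$-gate risk is at most $1-\mu(B)\le R$. Otherwise choose $\mathcal M\subseteq B$ of measure $v$. Its $m$-gate risk is at most $1-\mu(A)\le R$.

For processes, $\epsilon^2=d\delta_0^2$. For states, $A$ and $B$ depend only on the ray of $\hat U$. Infidelity at most $\delta_0^2/2$ then means $\delta\le\delta_0$ after a change of phase. $\square$

## Appendix E: Proof of Theorem 4

Write $q=2^k$. Put $t=\lceil16\ln\frac{16}{v(1-R)}\rceil=O(L)$ and $N=tq$. Bob draws independent uniform Cliffords $\Gamma_1,\dots,\Gamma_t$ and a uniform point $\theta\in[0,1]^N$. Define $g(\theta)=g_t\cdots g_1$, where

$$g_j=\Gamma_j\exp\Big(2\pi i\sum_{x\in\{0,1\}^k}\theta_{j,x}\,|x\rangle\langle x|\otimes Z\otimes I\Big)\Gamma_j^\dagger .$$

All his circuits have the form $V=g(\theta')g(\theta)^{-1}$. By Lemma 1 they have $O(L(n+q))$ gates, and that construction takes polynomial time.

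The unitary $W=g(\theta)^{-1}U$ is Haar-random and independent of $\theta$ and the $\Gamma_j$. Bob's queries test membership in

$$S=\{\theta'\in[0,1]^N:\ g(\theta')W\in\mathcal M\}.$$

Given $W$ and the $\Gamma_j$, this set is fixed and $\theta$ is uniform.

*The set $S$ is large.* Baer and Haah [8, Theorem 1.3] prove that averaging over $e^{i\phi P}$, with $P\in\mathcal P$ and $\phi\in[0,2\pi)$ uniform, has norm at most $15/16$ on mean-zero functions in $L^2(\mu)$.

Let $\Pi_j$ average a function over the torus traced out by $g_j$. This is an orthogonal projection, and the torus contains the rotations about a uniformly random Pauli string. Hence $\mathbb E\|\Pi_jf\|_{L^2}^2\le\frac{15}{16}\|f\|_{L^2}^2$ for mean-zero $f$.

Since $\mathrm{vol}\,S=(\Pi_1\cdots\Pi_t1_{\mathcal M})(W)$, Chebyshev's inequality gives

$$\Pr[\mathrm{vol}\,S<v/2]\le4(15/16)^t/v\le(1-R)/4 .$$

*Finding a nearby point of $S$.* We use the method of Ref. [10] and include its analysis. Assume $\mathrm{vol}\,S\ge v/2$, and number the coordinates $1,\dots,N$.

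At step $j$, consider the law of the $j$th coordinate of a uniform point of $S$, given the earlier coordinates $\theta'_1,\dots,\theta'_{j-1}$. Bob draws $N$ samples from this law by rejection, and lets $\theta'_j$ be the $\lceil N\theta_j\rceil$-th smallest. Since $\theta_j$ is uniform and independent of the past, $\theta'$ is uniform on $S$.

A prefix whose section of $S$ has volume $w$ has probability density $w/\mathrm{vol}\,S$. Given that prefix, each sample costs $1/w$ queries on average. The expected total is thus at most $2N^2/v$.

Let $G$ be the conditional distribution function at step $j$, and let $G_N$ be its empirical version. Given the samples, the mean of $(\theta'_j-\theta_j)^2$ is

$$\int_0^1(G_N^{-1}(u)-u)^2\,du=\int_0^1(G_N(x)-x)^2\,dx .$$

Both sides equal the integral of $2|x-u|$ over the region between the graph of $G_N$ and the diagonal.

Averaging over the samples gives at most $\int_0^1(G(x)-x)^2dx+1/(4N)$. By Pinsker's inequality, the first term is at most half the relative entropy of the conditional law with respect to the uniform law. The chain rule for relative entropy now gives

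$$\mathbb E|\theta'-\theta|^2\le\tfrac12\ln(2/v)+\tfrac14\le L .$$

Bob stops after $8N^2/(v(1-R))$ queries. By Markov's inequality, he finishes in time with $|\theta'-\theta|^2\le4L/(1-R)$, except with probability $(1-R)/2$.

*The perturbation is small.* Each $g_{j-1}\cdots g_1W$ is Haar-random and independent of $\Gamma_j$. By (A1), all $t$ of them are flat for the corresponding $k$-qubit subsystems, except with probability $te^{-q}\le(1-R)/4$. On this event, telescoping $g(\theta')-g(\theta)$ gives

$$\delta(VU,U)\le\sum_{j=1}^t2\pi\sqrt{\frac{C_1}q}\Big(\sum_x(\theta'_{j,x}-\theta_{j,x})^2\Big)^{1/2}\le2\pi\sqrt{\frac{C_1t}{q}}\;|\theta'-\theta| .$$

The failure probabilities sum to at most $1-R$. Outside these events, $VU\in\mathcal M$ and $\delta(VU,U)^2\le CL^2/((1-R)q)$. $\square$
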